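# Polynomial-Time Learning of Latent Hierarchies with Unknown Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent tree model explains the dependence among observed variables by a hierarchy of hidden ones. We show that, for every fixed height and every fixed number of hidden states, these models can be learned in total variation from independent samples in polynomial time. The tree is unknown, its degrees are unbounded, and its transition matrices may be singular. The result extends to all sum-product networks of bounded depth and bounded sum fan-in. We also show that marginals of constant order determine these distributions up to a polynomial loss in accuracy. For statistical query algorithms, neither the bound on the height nor the bound on the number of states can be removed.

---

We study how to learn a high-dimensional distribution that is generated by a few layers of hidden variables. Such hierarchies are a standard model for clustered, correlated data [1]. Mossel and Roch [2] learn them in polynomial time when the transition matrices are quantitatively nonsingular, and later distance-based and spectral methods need similar conditions [3, 4]. Full-rank conditions fail in ordinary situations, for instance when a hidden variable with three states has binary children. Without any condition, however, trees of unbounded height are as hard to learn as noisy parities [2].

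Two main cases are known to need no condition on the parameters. The first is an arbitrary tree with *two states*, solved by Cryan, Goldberg and Goldberg [5] and revisited for Ising models in [6]. The second is a tree of *height one* with a fixed number of states, which is a mixture of product distributions. It was solved by Feldman, O'Donnell and Servedio [7], and Chen and Moitra [8] improved the exponent. To our knowledge, polynomial-time learning for an arbitrary fixed number of states has been open already at height two.

We settle the question for every fixed height. The algorithm also learns sum-product networks [9] of bounded depth and sum fan-in, in which different hidden states may group the variables in different ways. Sample complexity bounds were known for tree-shaped networks of given structure [10], but they do not supply an efficient algorithm. Our exponent is very large, and the output is a network that approximates the distribution. The generating tree is not identifiable at this level of generality.

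Like the heuristic of Gens and Domingos [11], the algorithm alternates between splitting variables into independent groups and splitting a mixture into parts. The second step is the difficult one, because the components can overlap almost entirely. We prove that two components either can be merged, which removes a layer, or can be separated exactly by many tests that each read a constant number of variables.

Grouping the terms of a sum by their common factors comes from arithmetic circuit reconstruction [12, 13], and related structure is used in identity testing for bounded-read formulas [14]. Those works have exact evaluation queries. Products of separating observables are used to identify mixtures of product distributions in [15]. Bounds on total variation in terms of low-order marginals were proved at height one in [8] and for Ising trees in [6].

Sec. 1 fixes notation and Sec. 2 gives the theorems. The algorithm is in Sec. 3, its cost and a lower bound are in Sec. 4, and Sec. 5 concludes. Two proofs are deferred to the supplementary material.

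## 1 Background

The observed variables are $X_i$, $i\in V$, where $|V|=n$ and each variable takes $q\ge2$ values. Put $N=nq$. The marginal of a distribution $P$ on $B\subseteq V$ is $P_B$, and $\mathrm{TV}$ denotes total variation distance.

A *cell* is an event $E=\{X_A=a\}$. Its *support* is $A$ and its *order* is $|A|$. The whole space is the cell of order zero. A cell lies *in* $B$ if $A\subseteq B$, and it *crosses* a partition if $A$ meets at least two parts. A *table* of order $d$ assigns a number in $[0,1]$ to every cell of order at most $d$. For tables or distributions, define
$$\|P-Q\|_d=\max_{E\text{ of order}\le d}|P(E)-Q(E)|.$$

We measure dependence with joint cumulants [16]. For a cell with nonempty support,
$$\kappa_P(X_A=a)=\sum_{\sigma}(-1)^{|\sigma|-1}(|\sigma|-1)!\prod_{C\in\sigma}P(X_C=a_C),$$
where $\sigma$ ranges over the partitions of $A$. Conversely, $P(X_A=a)=\sum_\sigma\prod_{C\in\sigma}\kappa_P(X_C=a_C)$. The cumulant vanishes if $A$ splits into two nonempty sets of variables that are independent of each other.

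Both formulas are polynomials in bounded quantities. On cells of order at most $d$, they are therefore Lipschitz in the maximum norm, with a constant $\lambda\ge1$ depending only on $d$.

A *constant* may depend on fixed parameters such as depth and fan-in. It never depends on $n$, $q$, an accuracy, or a distribution. We write
$$x\preceq\eta\quad\text{if}\quad x\le N^c\eta^{1/c}\text{ for a constant }c\ge1.$$
When $\eta$ is understood, $P\approx Q$ means $\mathrm{TV}(P,Q)\preceq\eta$. Such a bound is trivial for $\eta\ge1/2$, and bounds of this form can be composed. The relation $\approx$ is preserved by marginalization and mixing. It is also preserved by products of at most $n$ factors and chains of at most $n$ steps, provided the same constant applies to each.

## 2 Hierarchies and Marginals

**Definition.** For $k\ge2$, define classes of distributions as follows.

- $\mathcal S_0(k)$ consists of all distributions on at most $k$ variables.
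- $\mathcal F_h(k)$ consists of all products of any number of members of $\mathcal S_h(k)$ on disjoint sets of variables.
- $\mathcal S_{h+1}(k)$ consists of all mixtures of at most $k$ members of $\mathcal F_h(k)$ on a common set of variables.

Unfolding the definition gives a *network*: a tree of sum nodes, product nodes and terminals. The *scope* of a node is its set of variables. Sampling and computing the probability of a cell take one pass through the network. Complete, decomposable sum-product networks that share nodes can be unfolded into trees without changing their depth or fan-in, so they are covered too.

Three closure properties follow directly from the definition.

1. The classes increase with $k$, and $\mathcal S_h(k)\subseteq\mathcal F_h(k)\subseteq\mathcal S_{h+1}(k)$.
2. Each class is closed under marginalization.
3. The product of members of $\mathcal S_h(k)$ and $\mathcal S_h(k')$ on disjoint variables lies in $\mathcal S_h(kk')$. A mixture of $m$ members of $\mathcal S_h(k)$ on the same variables lies in $\mathcal S_h(mk)$.

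**Theorem 2.1** (*Learning Bounded Hierarchies*). Fix $h$ and $k$. There are a constant $k^*$ and an algorithm with the following guarantee. Given $\varepsilon,\delta\in(0,1/2]$ and independent samples from any $P\in\mathcal S_h(k)$, with probability at least $1-\delta$ it returns a network $Q\in\mathcal S_h(k^*)$ with $\mathrm{TV}(P,Q)\le\varepsilon$. Its time and sample size are polynomial in $n$, $q$, $1/\varepsilon$ and $\log(1/\delta)$.

*Proof.* See Sec. 3. ∎

**Definition.** A *latent tree model* is the distribution of the leaves in a Markov model on a rooted tree. Its *height* is the greatest distance from the root to a leaf.

**Corollary 2.2.** For fixed $h$ and $k$, latent tree models of height at most $h$ with at most $k$ states per hidden node are learnable in polynomial time. The tree is unknown and the parameters are arbitrary. The same holds for mixtures of a fixed number of such models on different trees.

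Indeed, given the state of the root, the subtrees are independent models of smaller height. By induction the model lies in $\mathcal S_h(k)$, and property 3 handles mixtures.

The algorithm sees the data only through marginals of constant order. The next theorem explains why these suffice.

**Theorem 2.3** (*Local Marginals Control Total Variation*). For every $h$ and $k$ there are constants $d,c$ such that all $P,Q\in\mathcal S_h(k)$ on $V$ satisfy
$$\mathrm{TV}(P,Q)\le N^c\,\|P-Q\|_d^{1/c}.$$

The two networks need not have the same structure. Let $(\mathrm L_h)$ denote this statement at depth $h$, for all $k$. We prove it by induction, with one result about products and one about mixtures.

**Lemma 2.4** (*Splitting into Independent Groups*). Assume $(\mathrm L_h)$. For each $k$ there is a constant $d_0=d_0(h,k)$ such that the following hold for $P,Q\in\mathcal F_h(k)$ and $\eta>0$.

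(a) If every cell of order at most $d_0$ that crosses a partition $\Pi$ has $|\kappa_P(E)|\le\eta$, then $P\approx\bigotimes_{B\in\Pi}P_B$.

(b) If $\|P-Q\|_{d_0}\le\eta$, then $P\approx Q$.

*Proof.* See Sec. A. ∎

**Definition.** A *$(b,\eta)$-test* is a linear combination of at most $b$ indicators of cells of order at most $b$, with coefficients of absolute value at most $\eta^{-b}$.

**Theorem 2.5** (*Merging or Separating Components*). Assume $(\mathrm L_h)$. Fix $k$, $m$ and any function $\Phi:\mathbb N\to\mathbb N$. There is a constant $b$ such that, for all $P^1,\dots,P^m\in\mathcal F_h(k)$ on $V$ and all $\eta\in(0,1/2]$, there are an integer $k'$ with $2\le k'\le b$ and a partition of $\{1,\dots,m\}$ into classes with the following properties.

(i) For every mixture $P$ of components from one class, $P\approx F$ for some $F\in\mathcal F_h(k')$.

(ii) Each class $Z$ has a list of $(b,\eta)$-tests, of odd length at most $b$. For every cell $E$ of order at most $\Phi(k')$, more than half of the tests $g$ in the list satisfy
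$$\mathbb E_{P^z}[g\,\mathbf 1_E]=\mathbf 1[z\in Z]\,P^z(E)\qquad\text{for all }z. \tag{1}$$

*Proof.* See Sec. B. ∎

Part (i) removes the top mixture layer within a class. Part (ii) extracts the marginals of a class from those of the whole mixture. Eq. (1) is exact, so the approximation error in (i) is never multiplied by the large coefficients of a test.

*Proof of Thm. 2.3.* At depth zero, $\mathrm{TV}(P,Q)\le q^k\|P-Q\|_k$. Now assume $(\mathrm L_h)$ and let $P,Q\in\mathcal S_{h+1}(k)$. Pool their components and write
$$P=\sum_{z=1}^{2k}\pi_zP^z,\qquad Q=\sum_{z=1}^{2k}\pi'_zP^z.$$
Let $b$ be the constant of Thm. 2.5 for $m=2k$ and $\Phi(k')=d_0(h,k')$. Put $d=b+\max_{k'\le b}\Phi(k')$. Take any positive $\tau\ge\|P-Q\|_d$ and set $\eta=\tau^{1/(b+2)}$. We may assume $\eta\le1/2$ and apply Thm. 2.5.

Fix a class $Z$. Let $\alpha,\alpha'$ be its weights in $P,Q$, and let $P^Z,Q^Z$ be the normalized mixtures over $Z$. If a weight is zero, use any mixture over $Z$. By (1), every cell of order at most $\Phi(k')$ satisfies
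$$|\alpha P^Z(E)-\alpha'Q^Z(E)|\le b\eta^{-b}\tau=b\eta^2.$$
The cell of order zero gives $|\alpha-\alpha'|\le b\eta^2$.

If $\alpha\ge\eta$, it follows that $\|P^Z-Q^Z\|_{\Phi(k')}\le2b\eta$. Replace both mixtures by their approximations from (i) and apply Lemma 2.4(b) in $\mathcal F_h(k')$. This gives $P^Z\approx Q^Z$, with a uniform constant because $k'\le b$. The other classes have $\alpha<\eta$. Hence
$$\mathrm{TV}(P,Q)\le\sum_Z\big(\alpha\,\mathrm{TV}(P^Z,Q^Z)+|\alpha-\alpha'|\big)\preceq\eta\preceq\tau.$$
Letting $\tau$ decrease to $\|P-Q\|_d$ proves $(\mathrm L_{h+1})$. ∎

In particular, Lemma 2.4 and Thm. 2.5 hold at every depth.

## 3 Learned Hierarchies

We cannot draw samples from an individual class, but Thm. 2.5 lets us estimate its marginals. The recursion therefore passes tables from one layer to the next.

**Definition.** Let $\mathcal C$ be $\mathcal S_h$ or $\mathcal F_h$. A *local learner* for $\mathcal C(k)$ consists of constants $d,c,k^*$ and a deterministic algorithm. The algorithm receives $\varepsilon\in(0,1/2]$ and a rational table $\mu$ of order $d$. In time polynomial in $N/\varepsilon$ and the input length, it returns either failure or a network in $\mathcal C(k^*)$. Whenever $P\in\mathcal C(k)$ and
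$$\|\mu-P\|_d\le\tau:=(\varepsilon/N)^c,$$
it returns a network within total variation $\varepsilon$ of $P$. We call $\tau$ the *tolerance*.

We construct local learners for $\mathcal S_0,\mathcal F_0,\mathcal S_1,\mathcal F_1,\dots$ in turn, each for all $k$.

### 3.1 A Single Terminal

For $\mathcal S_0(k)$, take $d=k$ and normalize the values of $\mu$ on the cells of full support. Report failure if $n>k$ or if these values sum to zero. The error is $O(q^k\tau)$.

### 3.2 Products

Suppose $\mathcal S_h(k)$ has a local learner, and let $P\in\mathcal F_h(k)$. Choose $\eta$ to be a constant power of $\varepsilon/N$, small enough that Lemma 2.4(a) with threshold $2\eta$ has error at most $\varepsilon/2$.

1. Compute the cumulants of $\mu$ up to order $d_0$.
2. Form the hypergraph on $V$ whose edges are the supports of cells with $|\kappa_\mu(E)|\ge\eta$.
3. Run the learner for $\mathcal S_h(k)$ on each connected component, with accuracy $\varepsilon/(2n)$. Return the product, or failure if a call fails.

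Take the order large enough for these steps. Take the tolerance small enough for the recursive calls and for $\lambda\tau\le\eta/2$.

Every edge then has a nonzero true cumulant, so it lies within one factor of $P$. Each connected component $B$ therefore lies within one factor, and $P_B\in\mathcal S_h(k)$. Every cell of order at most $d_0$ that crosses the components has true cumulant at most $2\eta$ in absolute value. Thus $P$ is within $\varepsilon/2$ of $\bigotimes_BP_B$, and the recursive calls add at most $\varepsilon/2$.

### 3.3 Mixtures

Suppose $\mathcal F_h(k')$ has a local learner for every $k'$, and let $\Phi(k')$ be its order. Let $P\in\mathcal S_{h+1}(k)$. We use three constants:

- $b$ is given by Thm. 2.5 for this $\Phi$ and $m=k$.
- $k^*\ge k$ bounds the output parameters of the learners for $\mathcal F_h(k')$, $k'\le b$.
- $d^*$ is the order given by Thm. 2.3 for $\mathcal S_{h+1}(k^*)$.

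The input table has order $\max\{d^*,\,b+\max_{k'\le b}\Phi(k')\}$.

Let $\gamma<1/(4k)$ be a constant power of $\varepsilon/N$, to be fixed below. Choose $\rho\le\gamma$ no larger than the tolerance of any of these learners at accuracy $\gamma$. Choose $\eta\le1/2$ so that the error in Thm. 2.5(i) is at most $\rho/2$. Finally, choose $\tau$ so that
$$\xi:=2b\eta^{-b}\tau\le\gamma\rho/4.$$
All of these can be taken to be constant powers of $\varepsilon/N$.

A *guess* consists of an integer $k'$ with $2\le k'\le b$ and at most $k$ lists of $(b,\eta)$-tests. Each list has odd length at most $b$, and all coefficients are multiples of $\tau$. A guess contains a constant number of cells and coefficients, so there are polynomially many guesses.

The function $g\mathbf 1_E$ is a linear combination of cell indicators, which defines $\mu(g\mathbf 1_E)$. For each guess, do the following.

1. For each list $Z$ and each cell $E$ of order at most $\Phi(k')$, compute the median $\mu^Z(E)$ of $\mu(g\mathbf 1_E)$ over the list. Let $\hat\alpha_Z$ be its value on the whole space.
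2. Discard the lists with $\hat\alpha_Z<\gamma$. For each remaining list, run the learner for $\mathcal F_h(k')$ at accuracy $\gamma$ on the table $\mu^Z/\hat\alpha_Z$, clipped to $[0,1]$.
3. If some list remains and no call fails, mix the outputs with weights proportional to $\hat\alpha_Z$. This gives a candidate in $\mathcal S_{h+1}(k^*)$.

Return the candidate $Q$ that minimizes $\|Q-\mu\|_{d^*}$, or failure if there is none.

To analyze this, take the lists from Thm. 2.5 and round their coefficients toward zero to multiples of $\tau$. Let $\alpha_Z$ and $P^Z$ be the weight and the normalized mixture of class $Z$. Rounding and the error in $\mu$ change each expectation by at most $\xi$. A majority of the tests satisfy (1), so
$$|\mu^Z(E)-\alpha_ZP^Z(E)|\le\xi,\qquad|\hat\alpha_Z-\alpha_Z|\le\xi.$$

For a retained class, the normalized table is within $2\xi/\gamma\le\rho/2$ of $P^Z$. It is therefore within $\rho$ of a member of $\mathcal F_h(k')$, and the recursive call returns a network within $2\gamma$ of $P^Z$. Each discarded class has weight at most $2\gamma$. This guess thus produces a candidate within $O(k\gamma)$ of $P$ in total variation.

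The selected candidate consequently has $\|Q-P\|_{d^*}=O(k\gamma)$. Both $P$ and $Q$ lie in $\mathcal S_{h+1}(k^*)$, so Thm. 2.3 gives $\mathrm{TV}(P,Q)\preceq\gamma$. The constants $k^*$ and $d^*$ do not depend on $\gamma$. Taking $\gamma$ to be a sufficiently high power of $\varepsilon/N$ makes the error at most $\varepsilon$.

### 3.4 From Samples to Tables

There are at most $(N+1)^d$ cells of order at most $d$. By Hoeffding's inequality and a union bound,
$$O\big(\tau^{-2}(d\log N+\log(1/\delta))\big)$$
samples estimate all their probabilities within $\tau$, with probability at least $1-\delta$. Running the local learner for $\mathcal S_h(k)$ on the empirical table proves Thm. 2.1.

## 4 Complexity and Limits

**Access to the data.** The algorithm asks only for the probabilities of cells of constant order, and it chooses them in advance. It is thus a nonadaptive statistical query algorithm [17]. It still runs in polynomial time if each sample reveals only $d$ variables, chosen uniformly at random.

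**Size of the exponent.** The exponent is computable from the proof, but it grows extremely quickly. Sec. B iterates the order function of one layer to obtain that of the next, which gives an Ackermann-type bound. At height one, the exponents in [7, 8] are far better.

**Dependence on height and number of states.** Some rapid growth is unavoidable. The following is the standard parity argument [2, 17], arranged in a shallow tree.

**Theorem 4.1** (*Lower Bound on the Exponent*). Let $k\ge4$, $h\ge1$, $\ell=\lfloor\log_2k\rfloor$ and $n\ge\ell^h$. Then the order in Thm. 2.3 must be at least $\ell^h$. Moreover, suppose a deterministic algorithm learns all $k$-state latent tree models of height $h$ with $n$ binary leaves to error less than $1/4$. If it uses only expectations of $[-1,1]$-valued functions, answered within $\tau$, then it needs at least
$$\tau^2\left(\binom n{\ell^h}-1\right)$$
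queries.

*Proof.* Take the complete $\ell$-ary tree of height $h$. Each hidden node holds one bit for each child. The root is uniform over strings of even parity. Every other hidden node is uniform over strings whose parity equals the bit it receives, and each leaf copies its bit. By induction, the leaves are uniform over strings of even parity.

Label these leaves by a set $S$ of $\ell^h$ variables, and attach the other variables to the root as independent fair bits. The result is $P^S(x)=2^{-n}(1+\chi_S(x))$, where $\chi_S$ is the parity character. Distinct sets give distributions at distance $1/2$ whose marginals of order less than $\ell^h$ agree.

Answer each query $f$ by its expectation under the uniform distribution. The error for $P^S$ is $|\hat f(S)|$. By Parseval's identity, this exceeds $\tau$ for at most $\tau^{-2}$ sets. The algorithm cannot stop while two sets remain consistent with the answers. ∎

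## 5 Conclusions

Latent hierarchies of bounded height with a bounded number of states are learnable in polynomial time, with no knowledge of the structure and no condition on the parameters. Components that cannot be separated by many small tests can be merged, and merging removes a layer at the price of a larger constant fan-in.

The main remaining question is the true exponent, for which Thm. 4.1 is far below our upper bound. It is also open whether the output can be a latent tree with the original number of states, and whether a constant amount of model misspecification can be tolerated in polynomial time.

---

# Supplementary Material

## A Proof of Lemma 2.4

Let $d_0$ be the order supplied by $(\mathrm L_h)$ for $\mathcal S_h(k^2)$.

**(a)** First suppose $P\in\mathcal S_h(k)$. List the parts of $\Pi$ as $B_1,\dots,B_s$ and put $U_j=B_j\cup\dots\cup B_s$. Both $P_{U_j}$ and $P_{B_j}\otimes P_{U_{j+1}}$ lie in $\mathcal S_h(k^2)$.

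Their cumulants agree on cells in $B_j$ and on cells in $U_{j+1}$. On the other cells of order at most $d_0$, the first has cumulant at most $\eta$ in absolute value and the second has cumulant zero. Their distance in $\|\cdot\|_{d_0}$ is therefore at most $\lambda\eta$, and $(\mathrm L_h)$ gives $P_{U_j}\approx P_{B_j}\otimes P_{U_{j+1}}$. Summing over $j$ proves this case.

For $P=\bigotimes_GP_G\in\mathcal F_h(k)$, apply that case to each factor. We obtain $P\approx\tilde P:=\bigotimes_{G,B}P_{G\cap B}$. Since $\tilde P=\bigotimes_B\tilde P_B$ and $\tilde P_B\approx P_B$, the claim follows.

**(b)** Let $G$ and $G'$ range over the factors of $P$ and $Q$. A cell of order at most $d_0$ that crosses the factors of $Q$ has $\kappa_Q=0$, and hence $|\kappa_P|\le\lambda\eta$. By (a), $P\approx\bigotimes_{G,G'}P_{G\cap G'}$. In the same way, $Q\approx\bigotimes_{G,G'}Q_{G\cap G'}$. Both $P_{G\cap G'}$ and $Q_{G\cap G'}$ lie in $\mathcal S_h(k)$, so $(\mathrm L_h)$ gives $P_{G\cap G'}\approx Q_{G\cap G'}$. At most $n$ of these intersections are nonempty. ∎

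## B Proof of Theorem 2.5

Throughout, $d_0=d_0(h,k)$, and $\lambda$ is the Lipschitz constant for that order.

### B.1 Seeds and Clusters

Fix a network for each $P^z$, with no nodes in common. A *unit* is a sum node or a terminal. Terminals have level zero, and a unit of level $j$ represents a member of $\mathcal S_j(k)$. The children of the root of $P^z$ have level $h$. We call them, and their scopes, the *factors* of $P^z$.

In one network, a variable lies in the scope of at most $1+k+\dots+k^h\le2k^h$ units, and of equally many product nodes. For $T\subseteq V$, let $\mathcal N(T)$ be the set of units, from all $m$ networks, whose scopes meet $T$. Then
$$|\mathcal N(T)|\le r|T|,\qquad r=2mk^h.$$

Give every unit an independent random *seed*. A sum node selects a child according to its weights, and a terminal draws values for its variables. To read $X_i$ in a network, descend from the root. At a product node, take the child whose scope contains $i$. At a sum node, take the selected child. This generates the distribution of the network, and $X_T$ is a function of the seeds in $\mathcal N(T)$.

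Let $K$ be a set of sum nodes and let $\omega$ fix their seeds. Write $P^{z,\omega}$ for the resulting distribution of network $z$. Then $P^z$ is a mixture of the $P^{z,\omega}$, and we have the following fact.

> **Independence.** If the sets $\mathcal N(T_i)\setminus K$ are pairwise disjoint, then the $X_{T_i}$ are mutually independent under every $P^{z,\omega}$. The law of $X_T$ depends on $\omega$ only through the seeds in $K\cap\mathcal N(T)$.

For each $z$, form the hypergraph on $V$ whose edges are the supports of cells of order at most $d_0$ with $|\kappa_{P^z}(E)|\ge\eta$. Its connected components are the *clusters* of $P^z$. Every cluster lies within a factor. By Lemma 2.4(a),
$$P^z\approx\bigotimes_{B\text{ cluster}}P^z_B. \tag{2}$$

Given another index $z'$, call a cluster $B$ of $P^z$:

- *shallow* if $h\ge1$ and $\|P^z_B-A\|_{d_0}\le\eta$ for some $A\in\mathcal S_{h-1}(k)$ on $B$;
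- *shared* if $\|P^z_B-P^{z'}_B\|_{d_0}\le\eta$, and every cell of order at most $d_0$ that crosses $\{B,V\setminus B\}$ has $|\kappa_{P^{z'}}(E)|\le2\eta$;
- *distinctive* if it is neither shallow nor shared.

Let $\nu(z,z')$ be the number of factors of $P^z$ that contain a distinctive cluster.

### B.2 Few Distinctive Clusters

Call a set $Z$ of indices *$\ell$-aligned* if there are a set $U\subseteq V$, a distribution $R$ on $V\setminus U$, and distributions $A^z\in\mathcal S_h(\ell)$ on $U$ such that
$$P^z\approx R\otimes A^z\qquad\text{for all }z\in Z.$$
A singleton is aligned, with $U$ empty.

**Lemma B.1.** If $\nu(z,z')\le C$ and $\nu(z',z)\le C$, then $\{z,z'\}$ is $k^{C+1}$-aligned.

*Proof.* Write $P=P^z$ and $P'=P^{z'}$. Let $W$ be the union of the shared clusters of $P$, and put $U_1=V\setminus W$.

Apply Lemma 2.4(a) to $P'$ and the partition consisting of the shared clusters and $U_1$. By Lemma 2.4(b), $P'_B\approx P_B$ on each shared cluster. Together with (2), this gives
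$$P\approx P_W\otimes P_{U_1},\qquad P'\approx P_W\otimes P'_{U_1}. \tag{3}$$

Now $P_{U_1}$ is the product of the marginals $P_{G\cap U_1}$ over the factors $G$ of $P$. At most $C$ factors contain a distinctive cluster, and each contributes a member of $\mathcal S_h(k)$. The rest of $U_1$ is a union of shallow clusters, and it is empty if $h=0$. For $h\ge1$, (2) and Lemma 2.4(b) approximate its marginal by a member of $\mathcal F_{h-1}(k)\subseteq\mathcal S_h(k)$. Hence $P_{U_1}\approx A$ for some $A\in\mathcal S_h(k^{C+1})$.

Exchanging the two distributions gives sets $W'$ and $U_2=V\setminus W'$ with
$$P\approx P'_{W'}\otimes P_{U_2},\qquad P'\approx P'_{W'}\otimes P'_{U_2}, \tag{4}$$
and $P'_{U_2}\approx A'$ for some $A'\in\mathcal S_h(k^{C+1})$.

Put $U=U_1\cap U_2$. Marginalize (4) onto $U_1$ and substitute into (3). With $R=P_W\otimes P'_{W'\cap U_1}$, we obtain
$$P\approx R\otimes P_U\approx R\otimes A_U,\qquad P'\approx R\otimes P'_U\approx R\otimes A'_U.\qquad∎$$

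**Lemma B.2.** If $Z_1$ is $\ell_1$-aligned, $Z_2$ is $\ell_2$-aligned, and they intersect, then their union is $\ell_1\ell_2$-aligned.

*Proof.* Let the two alignments be $(U_j,R_j,A_j^z)$ for $j=1,2$. Take $y\in Z_1\cap Z_2$, and put $U=U_1\cup U_2$ and $R=P^y_{V\setminus U}$. Then $(R_2)_{V\setminus U}\approx R$.

Marginalizing $R_1\otimes A_1^y\approx P^y\approx R_2\otimes A_2^y$ onto $V\setminus U_1$ gives $R_1\approx R\otimes(A_2^y)_{U_2\setminus U_1}$. For $z\in Z_1$ it follows that
$$P^z\approx R\otimes\big((A_2^y)_{U_2\setminus U_1}\otimes A_1^z\big).$$
The distribution in parentheses lies in $\mathcal S_h(\ell_1\ell_2)$. The same argument applies to $Z_2$, with the same $R$. ∎

### B.3 Many Distinctive Clusters

We use the sunflower lemma [18] in the following form. For all $t$ and $s$, every sufficiently long list of sets of size at most $t$ contains $s$ sets whose pairwise intersections all equal one set. The required length depends only on $t$ and $s$.

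**Lemma B.3.** There is a constant $t$, depending only on $h,k,m$, with the following property. For every $M$ there is a constant $C(M)$ such that, if $\nu(z,z')>C(M)$, then there are a set $K_0$ of at most $t$ sum nodes and sets $T_1,\dots,T_M\subseteq V$ satisfying:

1. Each $\mathcal N(T_i)$ has size at most $t$, and the sets $\mathcal N(T_i)\setminus K_0$ are pairwise disjoint.
2. For each $i$ and all choices $\omega,\omega'$ of the seeds in $K_0$, some cell $E$ in $T_i$, of order at most $d_0$, has
$$|P^{z,\omega}(E)-P^{z',\omega'}(E)|\ge\eta/\lambda.$$

*Proof.* Write $P=P^z$ and $P'=P^{z'}$. Choose one distinctive cluster $B$ from each factor of $P$ that has one, and call that factor $G(B)$. If $B$ lies within a factor of $P'$, call that factor its *host*.

By pigeonhole, when $\nu(z,z')$ is large enough we can keep any prescribed number of clusters that fall under one of two cases.

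- **Case I.** They have pairwise distinct hosts.
- **Case II.** They all have the same host, or none has a host.

We first choose a witness set $T(B)$ for each cluster. All cells below have order at most $d_0$.

In Case I, we use that $B$ is not shared. Either a cell $E$ in $B$ has $|P(E)-P'(E)|>\eta$, or a cell $E$ crossing $\{B,V\setminus B\}$ has $|\kappa_{P'}(E)|>2\eta$. Let $T(B)$ be the support of this cell. It lies within the host: in the second alternative, a nonzero cumulant forces the support into a single factor of $P'$, and that factor meets $B$.

In Case II, let $T(B)\subseteq B$ consist of one variable of $B$ and the supports of the following cells.

- For each product node of $P'$ whose scope contains $B$ while no child's scope does, take a cell in $B$ that meets two children and has $|\kappa_P(E)|\ge\eta$. It exists because $B$ is connected.
- For each unit $u$ of $P'$, of level below $h$, whose scope contains $B$, take a cell in $B$ on which $P$ and the distribution of $u$ differ by more than $\eta$. It exists because $B$ is not shallow.

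In either case the sets $T(B)$ are pairwise disjoint and have size at most $4k^hd_0+1$. Put $t=r(4k^hd_0+1)$.

Apply the sunflower lemma to the sets $\mathcal N(T(B))$. We obtain $M+t+k$ of them with a common pairwise intersection $K_0$. A terminal meets at most $k$ disjoint witness sets, so $K_0$ contains only sum nodes. Scopes grow toward the root, so every unit above a member of $K_0$ is also in $K_0$.

Discard the at most $t$ clusters whose factor $G(B)$ is in $K_0$, and keep $M$ of the others. Property 1 holds. For each retained cluster, no unit at or below $G(B)$ has a fixed seed. Hence
$$P^{z,\omega}_{G(B)}=P_{G(B)}\qquad\text{for every }\omega. \tag{5}$$

For property 2, it suffices to find a cell in $T(B)$ whose probability or cumulant differs by at least $\eta$ between $P^{z,\omega}$ and $P^{z',\omega'}$. A difference in cumulants gives a difference of at least $\eta/\lambda$ in the probability of a cell on a subset of the same support.

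In Case I, no unit of $P'$ meets two witness sets, so $P^{z',\omega'}=P'$. Under the first alternative, (5) preserves the difference in probabilities. Under the second, there are two possibilities.

- If $T(B)\subseteq G(B)$, the cumulant under $P^{z,\omega}$ equals $\kappa_P(E)$. Its absolute value is less than $\eta$, because $E$ crosses the boundary of a cluster.
- Otherwise $E$ crosses the factors of $P$, and its cumulant under $P^{z,\omega}$ is zero.

Either way it differs from $\kappa_{P'}(E)$ by more than $\eta$.

In Case II, walk down the network of $P'$. At a product node, move to the child whose scope contains $B$, and stop if there is none. At a unit in $K_0$, follow $\omega'$. At a unit outside $K_0$, stop. With the seeds fixed by $\omega'$, every node on this walk has marginal $P^{z',\omega'}_B$ on $B$.

- If the walk stops at a product node, the cell chosen for that node has cumulant zero under $P^{z',\omega'}$. By (5), its cumulant under $P^{z,\omega}$ has absolute value at least $\eta$.
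- If it stops at a unit $u$, the clusters have a common host. That host lies in $K_0$, so $u$ has level below $h$. No unit at or below $u$ lies in $K_0$, so the distribution of $u$ is unchanged. By (5), the cell chosen for $u$ gives the required difference. ∎

### B.4 Classes and Tests

The number of tests we need depends on the fan-in created by merging. We choose the two together. Put $\sigma=mk^{m^2t}$ and $C_0=0$, and define successively
$$k_j=mk^{(C_j+1)m},\qquad J_j=2r\Phi(k_j)+1,$$
$$M_j=m^2t+J_j\sigma^2t+1,\qquad C_{j+1}=\max\{C_j+1,\ C(M_j)\}.$$

There are fewer than $m^2$ unordered pairs $\{z,z'\}$. So, for some $j<m^2$, none of the numbers $\max\{\nu(z,z'),\nu(z',z)\}$ lies in $(C_j,C_{j+1}]$. Fix this $j$, and put $k'=k_j$, $J=J_j$ and $M=M_j$. Join $z$ and $z'$ when their number is at most $C_j$. The classes are the connected components of this graph.

**Proof of (i).** Apply Lemmas B.1 and B.2 along a spanning tree of a class. The class is $k^{(C_j+1)m}$-aligned. We may replace $R$ by the marginal on $V\setminus U$ of any one member, so that $R\in\mathcal F_h(k)$. Every mixture over the class then satisfies
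$$\sum_z\pi_zP^z\approx R\otimes\sum_z\pi_zA^z\in\mathcal F_h(k').$$

**Proof of (ii).** Lemma B.3 applies, in one of the two orders, to every pair of indices from different classes. It gives that pair a set $K_0$ and $M$ witness sets. Let $K$ be the union of the sets $K_0$, so that $|K|\le m^2t$.

A *state* is a pair $s=(z,\omega)$, where $\omega$ fixes the seeds in $K$. There are at most $\sigma$ states. Fix a class $Z$, and call a state *inside* if $z\in Z$ and *outside* otherwise.

For every $i\le J$, every inside state $s$ and every outside state $s'$, choose a witness set $T_{i,s,s'}$ from the family belonging to their two indices. Choose greedily, requiring $\mathcal N(T_{i,s,s'})\setminus K_0$ to avoid $K$ and $\mathcal N(T)$ for all previously chosen $T$. At most $m^2t+J\sigma^2t<M$ units are forbidden. Each rules out at most one member of the family, so a choice is always possible.

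The sets $\mathcal N(T_{i,s,s'})\setminus K$ are now pairwise disjoint. Also, $\mathcal N(T_{i,s,s'})$ meets $K$ only within its own $K_0$. By Lemma B.3, some cell $E_{i,s,s'}$ in $T_{i,s,s'}$ has probabilities $p$ under $s$ and $p'$ under $s'$ with $|p-p'|\ge\eta/\lambda$. The function
$$a_{i,s,s'}=\frac{\mathbf 1_{E_{i,s,s'}}-p'}{p-p'}$$
has expectation one under $s$ and zero under $s'$. Define
$$g_i=1-\prod_{s\text{ inside}}\Big(1-\prod_{s'\text{ outside}}a_{i,s,s'}\Big). \tag{6}$$

Under every state the functions $a_{i,s,s'}$ are independent, and each occurs once in (6). The expectation of $g_i$ is therefore obtained by replacing each function by its expectation. Under an inside state $s$, the factor indexed by $s$ vanishes, and $\mathbb E g_i=1$. Under an outside state, every inner product vanishes, and $\mathbb E g_i=0$.

Let $E$ be a cell with support $A$, where $|A|\le\Phi(k')$. The set $\mathcal N(A)$ contains at most $r\Phi(k')$ units. It therefore meets a set $\mathcal N(T_{i,s,s'})\setminus K$ for at most $r\Phi(k')<J/2$ values of $i$. For every other $i$, the functions $g_i$ and $\mathbf 1_E$ are independent under every state, so
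$$\mathbb E_{P^{z,\omega}}[g_i\mathbf 1_E]=\mathbf 1[z\in Z]\,P^{z,\omega}(E).$$
Averaging over $\omega$ gives (1).

Finally, expanding (6) gives at most $2^{\sigma^2}$ cell indicators, each of order at most $\sigma^2d_0$. The absolute values of the coefficients sum to at most $1+(1+(2\lambda/\eta)^\sigma)^\sigma$. Since $\eta\le1/2$, each $g_i$ is a $(b,\eta)$-test for a sufficiently large constant $b$. Enlarging $b$ to exceed $k_j$ and $J_j$ for all $j<m^2$ completes the proof. ∎
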